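# Greedy Algorithms for Classification with an Unknown Link – Minimax Rates and Adaptivity

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularized greedy algorithms are known to approach the Bayes error at the rate $m^{-(V+2)/(4V+4)}$, where $V$ is the covering exponent of the base class. The guarantee requires that one particular transform of the conditional probability, dictated by the loss function, lie in a multiple of the convex hull of the base class. For every $V>2$ we obtain the same rate when the conditional probability is an arbitrary, unknown, monotone Lipschitz function of an element of such a hull. The procedure makes polynomially many calls to the usual weak learner. It is not told the link, the radius of the hull, or $V$. The rate has no logarithmic factor and is minimax. To our knowledge, earlier polynomial-time methods for this problem guarantee at best $m^{-1/4}$. The result follows from an oracle inequality that holds for every distribution.

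## 1. Introduction

A boosting algorithm builds a classifier by adding base functions one at a time, so as to decrease a convex loss. Mannor, Meir and Zhang (2003) analyzed a regularized version of this scheme for the squared loss. Let $\eta(x)$ be the conditional probability of a positive label, and let the base class $\mathcal H$ have covering exponent $V$. They showed that if $2\eta-1$ lies in $B$ times the convex hull of $\mathcal H$, then the excess classification error from $m$ examples is $O(m^{-(V+2)/(4V+4)})$, even when $B$ is unknown.

This hypothesis is tied to the loss. For the logistic loss one would assume instead that the log-odds lie in the hull. The Bayes classifier, however, is unchanged by any sign-preserving monotone distortion of $2\eta-1$, while membership in the hull can be destroyed by one. In Section 5 we show that a single kink degrades the bound of Mannor et al. to $m^{-O(1/d)}$ in dimension $d$. It is therefore natural to ask whether a greedy procedure can adapt to the distortion as well as to $B$.

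We show that it can, at no cost in the rate. Suppose only that $2\eta-1=u(f)$, where $f$ lies in $B$ times the convex hull and $u$ is nondecreasing and 1-Lipschitz. The link $u$ may be asymmetric and may have flat pieces, and the distribution of the inputs is arbitrary. For $V>2$, and for $B$ up to a small power of $m$, our classifier has expected excess error at most
$$C\,B^{V/(2V+2)}\,m^{-(V+2)/(4V+4)} .$$
Neither exponent can be improved.

If computation is ignored, this rate is available from least squares over all pairs $(u,f)$. That problem is not convex, and a weak learner for $\mathcal H$ is not known to solve it. Our contribution is to reach the rate with polynomially many greedy steps on convex losses.

Section 2 gives definitions, tools and related work. Section 3 describes and analyzes a greedy algorithm that learns its own loss function. In Section 4 we apply it on a shrinking sequence of regions and prove the main result, Theorem 8, together with a matching lower bound. Section 5 contains the example mentioned above, and Section 6 lists what remains open. Two technical proofs are deferred to the appendix.

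## 2. Background and Preliminary Results

We observe $m$ independent copies of a pair $(X,Y)\in\mathcal X\times\{-1,1\}$. Put $\mu(x)=\mathbf E[Y|X=x]=2\eta(x)-1$. For a classifier $g:\mathcal X\to\{-1,1\}$ let $L(g)=\mathbf P\{g(X)\ne Y\}$, and let $L^*$ be the Bayes error. With $z_+=\max(z,0)$,
$$L(g)-L^*=\mathbf E\,(-g(X)\mu(X))_+ . \tag{1}$$
We write $I[\cdot]$ and $I_R$ for indicators, $\hat{\mathbf E}$ for empirical averages, and $\mathcal N$ for covering numbers. As is customary, all suprema are taken to be measurable.

Let $\mathcal F=\mathrm{CO}(\mathcal H)$ be the convex hull of the base class. We access $\mathcal H$ through a *weak learner*, which takes points $x_i$ and real weights $w_i$ and returns an $h\in\mathcal H$ maximizing $\sum_iw_ih(x_i)$. The following assumption is in force throughout.

**Assumption 1** *The functions in $\mathcal H$ take values in $[-1,1]$. The class is closed under negation and contains the constant $1$. There are $K$ and $\xi\in(1/2,1)$ such that $\log\mathcal N(t,\mathcal F,L_2(Q))\le Kt^{-2\xi}$ for all $t>0$ and all finitely supported probability measures $Q$.*

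We say that $\mathcal H$ has covering exponent $V$ if $\sup_Q\mathcal N(t,\mathcal H,L_2(Q))=O(t^{-V})$ as $t\to0$. The entropy bound then holds with $\xi=V/(V+2)$ (van der Vaart and Wellner, 1996, Theorem 2.6.9), and $\xi>1/2$ means $V>2$. The letters $c,C$ denote positive constants that depend only on $K$ and $\xi$, unless stated otherwise, and may change from line to line.

### 2.1 Links and Adaptivity

**Definition 1** *A* link *is a nondecreasing 1-Lipschitz function $u:\mathbb R\to[-1,1]$. The set of links is denoted by $\mathcal U$. For $\beta\ge1$ let*
$$\Delta(\beta)=\inf_{u\in\mathcal U,\ f\in\beta\mathcal F}\mathbf E\,\big(\mu(X)-u(f(X))\big)^2 ,$$
*and let $\mathcal P_B$ be the set of distributions with $\Delta(B)=0$.*

A larger Lipschitz constant can be absorbed into $\beta$. Let $f_{\rm opt}$ minimize the expected squared, exponential or logistic loss. Then $\mu$ equals $f_{\rm opt}$, $\tanh f_{\rm opt}$ or $\tanh(f_{\rm opt}/2)$, respectively. So $\mathcal P_B$ contains every distribution for which $f_{\rm opt}\in B\mathcal F$ holds for any one of these losses.

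The result we wish to improve is the first bound in Corollary 16 of Mannor et al. (2003), a consequence of their Theorem 15. At a fixed confidence level it bounds the excess error of their estimator by a constant times
$$\inf_{\beta\ge1}\left\{\inf_{f\in\beta\mathcal F}\big(\mathbf E(\mu-f)^2\big)^{1/2}+\beta\left(\frac{1+\log\log(3\beta)}{m}\right)^{1/(2+2\xi)}\right\}. \tag{2}$$
Their penalty uses the value of $\xi$.

### 2.2 Some Technical Tools

Let $\mathcal G$ be a class containing $0$, let $Q_n$ be the empirical measure of $n$ independent points, and put $Z=\sup_{g\in\mathcal G}|(\hat{\mathbf E}-\mathbf E)g|$. Symmetrization and chaining (van der Vaart and Wellner, 1996) give
$$\mathbf EZ\le \frac C{\sqrt n}\,\mathbf E\int_0^\infty\sqrt{\log\mathcal N(t,\mathcal G,L_2(Q_n))}\,dt. \tag{3}$$
If $|g|\le b$ and $\mathbf Eg^2\le\sigma^2$ on $\mathcal G$, then by Talagrand's inequality (Bousquet, 2002), with probability at least $1-e^{-x}$,
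$$Z\le2\mathbf EZ+C\big(\sigma\sqrt{x/n}+bx/n\big). \tag{4}$$

Next, let $Z_1,\dots,Z_n$ be adapted to a filtration, and let $\alpha>0$ satisfy $\alpha|Z_t|\le1$. With probability at least $1-e^{-q}$,
$$\sum_t\mathbf E_{t-1}Z_t\le\sum_tZ_t+\alpha\sum_t\mathbf E_{t-1}Z_t^2+q/\alpha . \tag{5}$$
This follows from $\mathbf E_{t-1}e^{-\alpha Z_t}\le\exp(-\alpha\mathbf E_{t-1}Z_t+\alpha^2\mathbf E_{t-1}Z_t^2)$ and Markov's inequality.

We also use the multiplicative update of Cesa-Bianchi, Mansour and Stoltz (2007). Let $\pi_1$ be uniform on a finite set $\mathcal D$, and let $\pi_{t+1}(\omega)\propto\pi_t(\omega)(1-\alpha\ell_t(\omega))$, where $\alpha|\ell_t|\le1/2$. Then for every $\omega'\in\mathcal D$,
$$\sum_t\sum_\omega\pi_t(\omega)\ell_t(\omega)\le\sum_t\big[\ell_t(\omega')+\alpha\ell_t(\omega')^2\big]+\frac{\log|\mathcal D|}\alpha. \tag{6}$$

Finally, a uniform entropy bound in $L_2$ extends to stronger norms with the same exponent. This fact is due to Rudelson and Vershynin (2006). The appendix derives the form we need from their sup-norm estimate.

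**Lemma 2** *For each $\nu\in[1,\infty)$ there is $K_\nu$, depending only on $\nu,K,\xi$, with the following property. For all $\delta>0$ and all finitely supported $Q$, the class $\mathcal F$ can be partitioned into at most $\exp(K_\nu\delta^{-2\xi})$ sets of $L_\nu(Q)$-diameter at most $\delta$.*

### 2.3 Related Results

Blanchard, Lugosi and Vayatis (2003) obtained the rate $m^{-(V+2)/(4V+4)}$ for other smooth losses, and faster rates under Tsybakov's noise condition. Bartlett, Jordan and McAuliffe (2006) gave a general theory of convex losses. In these works the loss is fixed in advance, and its minimizer must be well approximated by the hull. Without such a condition, convex potential boosters can fail even under random classification noise (Long and Servedio, 2010). Optimal rates with an unknown link are known for nonconvex penalized least squares; see Horowitz and Mammen (2007) for additive models.

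The closest algorithmic work concerns single-index models. The Isotron (Kalai and Sastry, 2009; Kakade, Kalai, Kanade and Shamir, 2011) learns a linear index and a monotone Lipschitz link in polynomial time. Its dimension-free squared error is about $m^{-1/4}$. Omnipredictors compete with the matching losses of all links at once (Gopalan, Hu, Kim, Reingold and Wieder, 2023). Hu, Tian and Yang (2025) obtained omniprediction error about $m^{-1/4}$ for Lipschitz links and $m^{-1/2}$ for bi-Lipschitz links. Okoroafor, Kleinberg and Kim (2025) reached about $m^{-1/2}$ for general loss families; see also Noarov and Roth (2026).

In our model, omniprediction error $\delta$ gives squared error $O(\delta)$, and hence excess classification error $O(\sqrt\delta)$. This route yields at best $m^{-1/4}$, whereas $(V+2)/(4V+4)>1/4$ for every $V$. For misspecified linear models, Gollakota, Gopalan, Klivans and Stavropoulos (2023) obtain squared error of order $\beta\sqrt{\rm opt}$. For classification this gives a fourth root of the approximation error, where our bound has a cube root.

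We borrow several ideas. Matching losses are due to Auer, Herbster and Warmuth (1996), and our greedy step is that of Frank and Wolfe (1956). Correlating the residual of a predictor $p$ with $f-u^{-1}(p)$ is the basis of the Isotron and omniprediction analyses. Okoroafor et al. control calibration by online learning over threshold tests. Labeling the confident points and continuing on the rest goes back to Blum, Frieze, Kannan and Vempala (1998), and was also used by Diakonikolas, Gouleakis and Tzamos (2019). What we add is a localization in $L_1$, which needs no curvature of the loss (Lemma 4), and a way to shrink the $L_1$ norm of the unknown index without estimating it (Lemmas 6 and 7).

## 3. A Greedy Algorithm that Learns Its Loss

Rates faster than $m^{-1/4}$ are usually obtained by showing that the fitted function is close to the true index in $L_2$. Where the link is flat the labels do not determine the index, so that argument is unavailable. We work instead on a region $R\subseteq\mathcal X$ on which the index is small on average. Write
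$$\|f\|_R=\mathbf E\,[I_R(X)|f(X)|].$$
In this section $R$ is fixed, as are a radius $\beta\ge1$, a scale $\lambda\le\beta$ and a tolerance $0<\kappa\le\min(\lambda,1/4)$.

### 3.1 The Algorithm

For $v\in\mathcal U$ define the convex loss
$$\phi_v(y,z)=\int_0^zv(s)\,ds-yz+4\kappa\sqrt{z^2+\lambda^2}.$$
This is the matching loss of $v$ plus a smoothed $L_1$ penalty on the values of the function.

Inverse links are built from the ramps $\chi_\theta(p)=\min\{1,(p-\theta)_+/\kappa\}$, with $\theta$ in the grid $\Theta=\kappa\mathbb Z\cap[-2,2]$. Let $\mathcal D$ consist of the zero function and the functions
$$p\mapsto2\beta\chi_\theta(p),\qquad p\mapsto-2\beta\chi_\theta(-p)\qquad(\theta\in\Theta).$$
They are continuous and nondecreasing, and $|\mathcal D|\le11/\kappa$.

---

**Input:** A region $R$; samples $S=\{(X_i,Y_i)\}$ and $S'=\{(X'_t,Y'_t)\}$ of size $n$; parameters $\beta,\lambda,\kappa$.

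**Algorithm:** Let $\pi_1$ be uniform on $\mathcal D$. For $t=1,\dots,n$:

1. Put $\psi_t(p)=p+\sum_\omega\pi_t(\omega)\omega(p)$ for $p\in[-1,1]$. Let $v_t$ be its inverse, extended by $-1$ on the left and by $1$ on the right.
2. Starting from $f=0$, repeat the following.
   - Call the weak learner on $S$ with weights $w_i=-I_R(X_i)\,\partial_z\phi_{v_t}(Y_i,f(X_i))$, and obtain $h$.
   - Put $\Gamma=\frac1n\sum_iw_i(\beta h(X_i)-f(X_i))$. If $\Gamma\le\kappa\lambda$, go to step 3.
   - Replace $f$ by $(1-\alpha)f+\alpha\beta h$, where $\alpha=\Gamma/(20\beta^2)$.
3. Put $f_t=f$ and $p_t=v_t\circ f_t$.
4. Put $\ell_t(\omega)=I_R(X_t')\,(Y'_t-p_t(X'_t))\,\omega(p_t(X'_t))$ and $\pi_{t+1}(\omega)\propto\pi_t(\omega)\big(1-\frac{\kappa}{8\beta}\ell_t(\omega)\big)$.

**Output:** The pointwise median $\bar p$ of $p_1,\dots,p_n$.

*Figure 1: Greedy minimization with a learned loss.*

---

Since $\psi_t(p)-p$ is nondecreasing, $v_t$ is a link. Moreover $f_t=\psi_t(p_t)$, except where $p_t=1$ and $f_t>\psi_t(1)$, or $p_t=-1$ and $f_t<\psi_t(-1)$. Hence
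$$(y-p_t)\,(f_t-\psi_t(p_t))\le0\qquad\text{for }y=\pm1. \tag{7}$$

**Lemma 3** *Step 2 ends after at most $1+120\beta^3/(\kappa\lambda)^2$ calls, and $f_t\in\beta\mathcal F$.*

**Proof** The derivative $\partial_z\phi_v$ is bounded by $3$ and is 5-Lipschitz in $z$. Thus $\Gamma\le6\beta$ and $\alpha\in[0,1]$. Each update decreases $\hat{\mathbf E}[I_R\phi_{v_t}(Y,f)]$ by at least $\alpha\Gamma-10\alpha^2\beta^2\ge(\kappa\lambda)^2/(40\beta^2)$. The total decrease is at most $3\beta$. ∎

### 3.2 Empirical Ratio Bounds in $L_1$

For $q\ge1$ and a sufficiently large constant $C_0=C_0(K,\xi)$, consider the conditions
$$n\kappa^2\ge C_0(\beta/\lambda)^{2\xi},\qquad n\kappa^2\lambda\ge C_0\,\beta\big(\beta^{2\xi}+q+\log(1/\kappa)\big). \tag{8}$$

**Lemma 4** *Suppose that (8) holds. With probability at least $1-e^{-q}$ over $S$, for all $f,g\in\beta\mathcal F$ and $v\in\mathcal U$, both*
$$\big|(\hat{\mathbf E}-\mathbf E)[I_R\,(Y-v(g))\,f]\big|\qquad\text{and}\qquad\big|(\hat{\mathbf E}-\mathbf E)[I_R|f|]\big|$$
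*are at most $\kappa(\|f\|_R+\lambda)$.*

The first condition in (8) is the one we would need for functions of $L_2$ norm $\lambda$. A function of $L_1$ norm $\lambda$ can have $L_2$ norm as large as $\sqrt{\beta\lambda}$. The lemma says that when $\xi>1/2$ there are too few such functions to affect the leading term. The proof is in the appendix.

### 3.3 Finite Sample Bounds

We analyze a single run of Figure 1 under the following conditions. They are verified in Section 4.2.

**Assumption 2** *There are $f^*\in\beta\mathcal F$ and $u\in\mathcal U$ with $u(0)=0$ such that, with $\mu_0=u\circ f^*$,*
$$\|f^*\|_R\le\lambda,\qquad \beta\,\mathbf E(\mu-\mu_0)^2\le\kappa^2\lambda .$$
*In addition (8) holds, and $r\ge1400$ is a number with $\kappa\le r^{-2}$.*

Note that $|\mu_0|\le|f^*|$. For an expression $G$ involving $f$ and $p$, write $\bar{\mathbf E}G=\frac1n\sum_t\mathbf E_X[I_R\,G(f_t,p_t)]$, where $X$ is a new point.

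**Lemma 5** *Let Assumption 2 hold. Fix a distribution $\pi^*$ on $\mathcal D$, and put $\omega^*=\sum\pi^*(\omega)\,\omega$ and $\Sigma=\sum\pi^*(\omega)\,|\omega|$. With probability at least $1-2e^{-q}$,*
$$\bar{\mathbf E}\Big[\tfrac12(\mu_0-p)^2+(\mu_0-p)\big(f^*-\mu_0-\omega^*(p)\big)-3\kappa\Sigma(p)\Big]\le25\kappa\lambda . \tag{9}$$

**Proof** The stopping rule gives $\frac1n\sum_iw_i(f^*(X_i)-f_t(X_i))\le\kappa\lambda$. The function $\sqrt{z^2+\lambda^2}$ is convex and lies between $|z|$ and $|z|+\lambda$. Therefore, on $S$,
$$\hat{\mathbf E}[I_R(Y-p_t)(f^*-f_t)]\le\kappa\lambda+4\kappa\big(\hat{\mathbf E}[I_R|f^*|]+\lambda-\hat{\mathbf E}[I_R|f_t|]\big).$$
On the event of Lemma 4 we have $\hat{\mathbf E}[I_R|f^*|]\le2\lambda$ and $\hat{\mathbf E}[I_R|f_t|]\ge(\|f_t\|_R-\lambda)/2$. On the same event, replacing the left side by its population value costs at most $\kappa(\|f_t\|_R+3\lambda)$. Averaging over $t$,
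$$\bar{\mathbf E}[(\mu-p)(f^*-f)]\le18\kappa\lambda-\kappa\bar{\mathbf E}|f|. \tag{10}$$

Next let
$$Z_t=I_R\big[(Y-p_t)(f_t-p_t-\omega^*(p_t))-\kappa\Sigma(p_t)\big],$$
evaluated at $(X'_t,Y'_t)$. At this point (7) gives $I_R(Y-p_t)(f_t-p_t)\le\sum_\omega\pi_t(\omega)\ell_t(\omega)$. Also $|\ell_t|\le4\beta$ and $\frac\kappa{8\beta}\ell_t(\omega)^2\le\kappa I_R|\omega(p_t)|$. Averaging (6) over $\pi^*$ thus gives
$$\sum_tZ_t\le8\beta\log|\mathcal D|/\kappa .$$

We have $|Z_t|\le I_R(2|f_t-p_t|+3\Sigma(p_t))\le10\beta$. With $\alpha=\kappa/(30\beta)$ this implies $\alpha Z_t^2\le\kappa I_R(|f_t|+|p_t|+\Sigma(p_t))$. The functions $f_t,p_t$ depend only on $S$ and the first $t-1$ points of $S'$. By (5) and (8), with probability at least $1-e^{-q}$,
$$\bar{\mathbf E}[(\mu-p)(f-p-\omega^*(p))]\le\kappa\bar{\mathbf E}\big[|f|+|p|+2\Sigma(p)\big]+\kappa\lambda .$$
Adding (10) cancels the term $\bar{\mathbf E}|f|$:
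$$\bar{\mathbf E}[(\mu-p)(f^*-p-\omega^*(p))]\le19\kappa\lambda+\kappa\bar{\mathbf E}\big[|p|+2\Sigma(p)\big].$$

To replace $\mu$ by $\mu_0$, use
$$|\mu-\mu_0|\le\kappa+\frac{(\mu-\mu_0)^2}{4\kappa},\qquad|f^*-p-\omega^*(p)|\le|f^*|+|p|+\Sigma(p)\le4\beta .$$
By Assumption 2 we obtain
$$\bar{\mathbf E}[(\mu_0-p)(f^*-p-\omega^*(p))]\le21\kappa\lambda+\kappa\bar{\mathbf E}\big[2|p|+3\Sigma(p)\big].$$
Finally $2\kappa|p|\le2\kappa|f^*|+\frac12(\mu_0-p)^2+2\kappa^2$ and $\kappa\le\lambda$, which gives (9). ∎

We now turn (9) into information about level sets. Put
$$\tau=r\kappa,\qquad s_0=\lambda/r,\qquad\text{so that }\tau s_0=\kappa\lambda .$$
For a predictor $p$ and $s>0$ define
$$M_s(p)=\{f^*>s,\ p\le u(s)-\tau\}\cup\{f^*\le s,\ p\ge u(s)+\tau\},$$
$$W(p)=(-\mu_0)_+\,I[p\ge u(s_0)-3\tau].$$
On $M_s(p)$ the predictor is on the wrong side of the level $s$ by at least $\tau$. The function $W(p)$ is the cost of giving the label $+1$ to all points with $p\ge u(s_0)-3\tau$. By *reflection* we mean replacing $f^*,\mu_0,p,u(\cdot)$ by $-f^*,-\mu_0,-p,-u(-\,\cdot)$.

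**Lemma 6** *Let Assumption 2 hold. With probability at least $1-2e^{-q}$, the inequalities*
$$\int_{s_0}^\beta\mathbf P\big(R\cap M_s(\bar p)\big)\,ds\le656\,s_0,\qquad\mathbf E[I_RW(\bar p)]\le656\,\tau \tag{11}$$
*and their reflections all hold.*

**Proof** For $s\in(0,\beta]$ let $\theta(s)\in\Theta$ be the grid point with
$$\theta(s)\in[u(s)+4\kappa,\ u(s)+5\kappa)\ \text{ if }s>s_0,\qquad\theta(s)\in[u(s)-4\tau,\ u(s)-4\tau+\kappa)\ \text{ if }s\le s_0 .$$
The derivative $u'$ exists almost everywhere and lies in $[0,1]$. Put
$$\omega^+(p)=\int_0^\beta\chi_{\theta(s)}(p)\,(1-u'(s))\,ds,$$
and define $\omega^-$ in the same way from the reflected link. The two integrals have total weight at most $2\beta$. So there is a distribution $\pi^*$ on $\mathcal D$ with
$$\omega^*(p)=\omega^+(p)-\omega^-(-p),\qquad\Sigma(p)=\omega^+(p)+\omega^-(-p).$$
Since $\int_0^\beta I[f^*>s](1-u'(s))\,ds=f^*_+-u(f^*_+)$, the integrand in (9) is the sum of
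$$T=\tfrac14(\mu_0-p)^2+\int_0^\beta T_s\,(1-u'(s))\,ds$$
and its reflection, where
$$T_s=(\mu_0-p)\big(I[f^*>s]-\chi\big)-3\kappa\chi,\qquad\chi=\chi_{\theta(s)}(p).$$
We bound $T$ from below pointwise.

*Levels $s>s_0$.* Suppose $f^*>s$, so that $\mu_0\ge u(s)$. If $\chi<1$ then $p<u(s)+6\kappa$, and hence $T_s\ge-6\kappa$ in all cases. If $p\le u(s)-\tau$ then $\chi=0$ and $T_s\ge\tau$. Suppose instead $f^*\le s$, so that $\mu_0\le u(s)$. Then $T_s=(p-\mu_0-3\kappa)\chi\ge0$, because $\chi>0$ forces $p>u(s)+4\kappa$. If $p\ge u(s)+\tau$ then $\chi=1$ and $T_s\ge\tau/2$. Thus
$$T_s\ge\tfrac\tau2I[M_s(p)]-6\kappa I[f^*>s]. \tag{12}$$

*Levels $s\le s_0$.* If $f^*>s$ then $W(p)=0$. In that case $\chi<1$ forces $p<u(s)\le\mu_0$, so $T_s\ge-3\kappa$. If $f^*\le s$ then
$$T_s=(p-\mu_0-3\kappa)\chi\ge(u(s)-\mu_0)\chi-5\tau .$$
Here $u(s)-\mu_0\ge(-\mu_0)_+$, and $\chi=1$ whenever $p\ge u(s_0)-3\tau$. In both cases
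$$T_s\ge W(p)-5\tau. \tag{13}$$

*The quadratic term.* This term supplies the missing weight $u'(s)\,ds$. On $M_s(p)$ the number $u(s)$ lies between $p$ and $\mu_0$, and $|\mu_0-p|\ge\tau$. A change of variables gives
$$(\mu_0-p)^2\ge\tau\int_{s_0}^\beta I[M_s(p)]\,u'(s)\,ds. \tag{14}$$
If $W(p)>3\tau$, then $p-\mu_0\ge u(s_0)+(W(p)-3\tau)$, a sum of two nonnegative terms. So in all cases
$$(\mu_0-p)^2\ge u(s_0)\,(W(p)-3\tau). \tag{15}$$

Integrate (12) and (13) against $(1-u'(s))\,ds$, and add one eighth of each of (14) and (15). Since $\int_0^{s_0}(1-u')\,ds=s_0-u(s_0)$, we get
$$T\ge\frac18\Big[\tau\int_{s_0}^\beta I[M_s(p)]\,ds+s_0W(p)\Big]-6\kappa f^*_+-5\tau s_0 .$$
Insert this bound and its reflection in (9). The bracket and its reflection are nonnegative, so each has $\bar{\mathbf E}$-value at most $8(25+6+10)\kappa\lambda=328\,\tau s_0$.

At a fixed $x$, the conditions on $p$ in $M_s(p)$ and $W(p)$ define half-lines. If the median $\bar p(x)$ lies in a half-line, so do at least half of the values $p_t(x)$. Passing to $\bar p$ therefore costs a factor of two, which proves (11). ∎

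## 4. Rates of Convergence and Adaptivity

### 4.1 Shrinking the Region

Lemma 6 suggests labeling the points where $\bar p$ exceeds roughly $u(s_0)$. That threshold is unknown. We show that a short list of empirical quantiles contains an adequate substitute.

Take a third independent sample $S''$ of size $n$. Sort the values of $\bar p$ at its points in $R$ in decreasing order. Let $\mathcal Z(\bar p)$ consist of $+\infty$ and the values whose rank is of the form $\lceil(1+1/r)^j\rceil$, $j\ge0$. This list has $O(r\log(2n))$ elements. For $z^+\in\mathcal Z(\bar p)$ and $z^-\in\mathcal Z(-\bar p)$ put
$$R^\pm=R\cap\{\pm\bar p\ge z^\pm-2\tau\},\qquad R'=R\setminus(R^+\cup R^-). \tag{16}$$

**Lemma 7** *Let Assumption 2 hold. With probability at least $1-4e^{-q}$, some pair $(z^+,z^-)$ from the lists satisfies*
$$\mathbf E[I_{R^+}(-\mu_0)_+]+\mathbf E[I_{R^-}(\mu_0)_+]\le1400\,\tau,\qquad\|f^*\|_{R'}\le1400\,\lambda/r .$$

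**Proof** Condition on samples $S,S'$ for which the conclusion of Lemma 6 holds. We choose $z=z^+$; the choice of $z^-$ follows by reflection. Put
$$z^*=u(s_0)-\tau,\qquad a=\mathbf P(R\cap\{\bar p\ge z^*\}).$$
For any $z\ge z^*$, the set $R^+$ lies in $\{\bar p\ge u(s_0)-3\tau\}$. So (11) gives $\mathbf E[I_{R^+}(-\mu_0)_+]\le656\tau$.

Let $J=\{s\in(s_0,\beta]:u(s)<z-\tau\}$, and let $|J|$ be its length. Take $s\in(s_0,\beta]$ and a point of $R\setminus R^+$ that has $f^*>s$ and is not in $M_s(\bar p)$. At this point
$$z^*\le u(s)-\tau<\bar p<z-2\tau,$$
which forces $s\in J$. Writing $f^*_+=\int_0^\beta I[f^*>s]\,ds$ and using (11), we obtain
$$\mathbf E[I_{R\setminus R^+}f^*_+]\le657s_0+|J|\;\mathbf P\big(R\cap\{z^*\le\bar p<z\}\big). \tag{17}$$
If $a\le s_0/\beta$, choose $z=+\infty$. The last term is then at most $s_0$.

Otherwise $na/r^2\ge n\lambda/(\beta r^3)\ge n\kappa^2\lambda/\beta\ge C_0q$. Let $N$ be the number of points of $S''$ in $R\cap\{\bar p\ge z^*\}$. By Chernoff's bound, $N\ge na/2$ except with probability $e^{-na/8}$. Given $N$, these points are independent draws from the conditional distribution on that set. By the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990), their empirical distribution function for $\bar p$ is uniformly within $1/r$ of the conditional one, except with probability $2e^{-2N/r^2}$. Together the two exceptions have probability at most $e^{-q}$.

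The list contains a value $z\ge z^*$ whose rank is between $N/(1+1/r)$ and $N$. For this value,
$$\mathbf P(R\cap\{z^*\le\bar p<z\})\le2a/r,\qquad\mathbf P(R\cap\{\bar p\ge z\})\ge a/2 .$$
For $s\in J$ we have $\{\bar p\ge z\}\subseteq\{f^*>s\}\cup M_s(\bar p)$. Intersecting with $R$ and integrating over $J$ gives $|J|a/2\le\lambda+656s_0\le2\lambda$. The last term of (17) is therefore at most $8s_0$.

In both cases $\mathbf E[I_{R\setminus R^+}f^*_+]\le665\lambda/r$. Adding the reflected bounds completes the proof. ∎

### 4.2 Adaptivity

We apply Lemma 7 repeatedly, reducing the scale from $\beta$ to a target accuracy $\varepsilon$. Let $m\ge200$, $1\le\beta\le m$ and $1/m\le\varepsilon\le1$. Put $\lambda_1=\beta$. As long as $\lambda_k\ge32\varepsilon$, define
$$b_k=\Big(\frac{\lambda_k}\varepsilon\Big)^{1/5},\quad\lambda_{k+1}=\frac{\lambda_k}{b_k},\quad r_k=1400\,b_k,\quad\kappa_k=\frac\varepsilon{r_k^2},\quad n_k=\Big\lfloor\frac m{24b_k}\Big\rfloor. \tag{18}$$
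Let $\bar k$ be the number of stages so defined. Since $2\le b_k\le m^{2/5}$ and $b_{k+1}=b_k^{4/5}$, we have $\bar k=O(\log\log m)$ and $n_k\ge m/(48b_k)$. The scale is at least halved at each stage, so
$$\sum_k1/b_k\le\tfrac12\sum_{j\ge0}2^{-j/5}<4. \tag{19}$$
In particular $3\sum_kn_k\le m/2$.

---

**Input:** A sample of size $m$.

**Algorithm:**

1. For every pair of integer powers of two $\beta\in[1,m]$ and $\varepsilon\in[1/m,1]$, build a tree as follows.
   - From the first half of the sample take disjoint blocks $S_k,S'_k,S''_k$ of size $n_k$, for $k\le\bar k$.
   - The root has level $1$ and region $\mathcal X$.
   - At a node of level $k\le\bar k$ with region $R$, run Figure 1 on $S_k,S_k'$ with parameters $\beta,\lambda_k,\kappa_k$. Form the two lists from $S_k''$ with $r=r_k$.
   - For each pair $(z^+,z^-)$, create a child using (16) with $\tau=r_k\kappa_k$. It labels $R^+$ by $+1$, labels $R^-\setminus R^+$ by $-1$, and has region $R'$.
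   - Each leaf defines a classifier, which uses the labels assigned along its path and $+1$ on its own region.
2. Among the classifiers from all the trees, select one with the fewest errors on the second half of the sample.

**Output:** The selected classifier $\hat g$.

*Figure 2: The adaptive procedure.*

---

The procedure has no tuning parameters, and its output is a decision list of length $O(\log\log m)$. We can now state the main result.

**Theorem 8** *Let Assumption 1 hold. The procedure of Figure 2 uses $m^{O(1)}$ calls to the weak learner, evaluations of base functions and arithmetic operations, with an absolute constant in the exponent. For every distribution of $(X,Y)$ and every $q\ge1$, with probability at least $1-e^{-q}$,*
$$L(\hat g)-L^*\le C\inf_{\beta\ge1}\left\{\left(\frac{\beta^{2\xi}}m\right)^{1/(2+2\xi)}+\beta^{1/3}\left(\Delta(\beta)+\frac{\beta^{2\xi}+q+\log m}m\right)^{1/3}\right\}. \tag{20}$$

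**Proof** A node of level $k$ has at most $(C'b_k\log m)^2$ children, with $C'$ absolute. Also $\prod_kb_k\le\beta/\varepsilon\le m^2$. Each tree thus has at most $m^4(C'\log m)^{2\bar k}=m^{4+o(1)}$ leaves, and there are $O(\log^2m)$ trees. The quantities $\beta$, $1/\lambda_k$ and $1/\kappa_k$ are bounded by a fixed polynomial in $m$. The computational claim now follows from Lemma 3.

Fix $\beta_0\ge1$ that attains the infimum in (20) within a factor of two, and let $\varepsilon_0$ be the value of the braces at $\beta_0$. Let $C_1$ be a large constant. We may assume $C_1\varepsilon_0\le1/2$, since otherwise (20) is trivial. Choose $u_0\in\mathcal U$ and $f_0\in\beta_0\mathcal F$ such that $\mu_0=u_0\circ f_0$ satisfies $\mathbf E(\mu-\mu_0)^2\le\Delta(\beta_0)+1/m$.

We first normalize the link. Redefine $u_0$ outside $[-\beta_0,\beta_0]$, continuing with slope one until it reaches $\pm1$. It then has a zero $z_0$ with $|z_0|\le\beta_0+1$. Put $f^*=f_0-z_0$ and $u=u_0(\cdot+z_0)$. Then $f^*\in3\beta_0\mathcal F$, $u(0)=0$ and $\mu_0=u\circ f^*$.

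Consider the tree with $\beta\in[3\beta_0,6\beta_0)$ and $\varepsilon\in[C_1\varepsilon_0,2C_1\varepsilon_0)$. These values are in the grid because $\beta_0/m\le\varepsilon_0^3$. Put $q'=q+\log(8(\bar k+1))$. By (18),
$$\kappa_k^2\lambda_k\ge c\,\varepsilon^3,\qquad n_k\kappa_k^2\lambda_k\ge c\,m\varepsilon^3,\qquad q'+\log(1/\kappa_k)\le q+C\log m .$$
Since $2\xi>1$ and $\lambda_k\ge\varepsilon$, we also have
$$n_k\kappa_k^2\lambda_k^{2\xi}\ge c\,m\varepsilon^3\lambda_k^{2\xi-1}\ge c\,m\varepsilon^{2+2\xi}.$$
For $C_1$ large enough, these inequalities give (8) with $q'$ in place of $q$, and also $\beta\mathbf E(\mu-\mu_0)^2\le\kappa_k^2\lambda_k$. Clearly $\kappa_k\le\min(\lambda_k,r_k^{-2})$. So Assumption 2 holds at level $k$ for any region with $\|f^*\|_R\le\lambda_k$.

We now follow a path down the tree. At the root, $\|f^*\|_{\mathcal X}\le\beta=\lambda_1$. Suppose we have reached a region $R_k$ that depends only on the blocks of earlier levels and has $\|f^*\|_{R_k}\le\lambda_k$. Apply Lemma 7 conditionally on those blocks, and move to the first child that satisfies its conclusion. This child has $\|f^*\|_{R_{k+1}}\le\lambda_{k+1}$. The labels it assigns cost at most $1400r_k\kappa_k=\varepsilon/b_k$, measured with $\mu_0$.

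The path reaches a leaf with probability at least $1-4\bar ke^{-q'}\ge1-e^{-q}/2$. On the region of that leaf, $|\mu_0|\le|f^*|$ has integral less than $32\varepsilon$. By (1) and (19), the classifier $g$ of the leaf satisfies
$$L(g)-L^*\le\mathbf E(-g\mu_0)_++\mathbf E|\mu-\mu_0|\le\sum_k\frac\varepsilon{b_k}+32\varepsilon+\varepsilon\le37\varepsilon .$$

Finally, the candidates are polynomially many and are independent of the second half of the sample. By Hoeffding's inequality and a union bound, with probability at least $1-e^{-q}/2$,
$$L(\hat g)\le L(g)+C\sqrt{(q+\log m)/m}\le L(g)+C\varepsilon_0 .$$
This proves (20). ∎

The approximation error enters (20) through a cube root, but it is minimized over all links. In (2) it enters through a square root, for the identity link only. One need not choose between the two bounds. If the estimator of Mannor et al., trained on the first half of the sample, is added to the candidates in step 2, then the last step of the proof shows that $\hat g$ satisfies both, up to constants.

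### 4.3 Classification Error Bounds

**Corollary 9** *Let Assumption 1 hold, and let $1\le B\le m^{(2\xi-1)/12}$. Then*
$$\sup_{P\in\mathcal P_B}\big(\mathbf EL(\hat g)-L^*\big)\le C\,(B^{2\xi}/m)^{1/(2+2\xi)} .$$
*For a class with covering exponent $V>2$, the right side is $C\,B^{V/(2V+2)}m^{-(V+2)/(4V+4)}$.*

**Proof** The classifier does not depend on $q$, so we may take $\beta=B$ in (20) and integrate the tail. The second term contributes at most $CB(\log m/m)^{1/3}$. This is $O(m^{-1/(2+2\xi)})$, because
$$\frac13-\frac1{2+2\xi}=\frac{2\xi-1}{6+6\xi}>\frac{2\xi-1}{12}. \qquad ∎$$

A standard hypercube argument shows that the corollary is sharp. Say that $\mathcal F$ *shatters a set with margin $\gamma$* if for every choice of signs $\sigma_i$ on its points, some $f\in\mathcal F$ has $\sigma_if(x_i)\ge\gamma$ for all $i$.

**Proposition 10** *Suppose that for every $\gamma\in(0,1]$ the class $\mathcal F$ shatters at least $c_0\gamma^{-2\xi}$ points with margin $\gamma$. Then for $1\le B^{2\xi}\le m$, every learning rule $\tilde g$ satisfies*
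$$\sup_{P\in\mathcal P_B}\big(\mathbf EL(\tilde g)-L^*\big)\ge c\,(B^{2\xi}/m)^{1/(2+2\xi)},$$
*where $c>0$ depends only on $c_0$ and $\xi$.*

**Proof** Let $\varepsilon=c_1(B^{2\xi}/m)^{1/(2+2\xi)}$ with $c_1\le1/2$. Let $X$ be uniform on $D\ge c_0(B/\varepsilon)^{2\xi}$ points shattered with margin $\varepsilon/B$. Using the link that clips to $[-\varepsilon,\varepsilon]$, all $2^D$ distributions with $\mu(x_i)=\pm\varepsilon$ belong to $\mathcal P_B$.

Changing one sign changes the law of the sample by Kullback–Leibler divergence $O(m\varepsilon^2/D)$. For $c_1$ small this is at most $1/2$, so the total variation distance is at most $1/2$ by Pinsker's inequality. Under uniformly random signs, each point is therefore labeled wrongly with probability at least $1/4$. Each such error costs $\varepsilon/D$. ∎

The hypothesis can be met for every $V>2$. Take $\mathcal H=\{\pm j^{-1/V}w_j:j\ge1\}$, where $w_1=1,w_2,\dots$ are the Walsh functions on $[0,1)$. This class has covering exponent $V$. A sign pattern on $D=2^k$ dyadic intervals is a combination of $w_1,\dots,w_D$ whose coefficients have $\ell_1$ norm at most $\sqrt D$. Hence $D$ points are shattered with margin $D^{-1/2-1/V}=D^{-1/(2\xi)}$.

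The hypothesis also holds for half-spaces in $\mathbb R^d$, $d\ge2$. Their covering exponent is $2d$, by Haussler's packing lemma for a shatter function of order $n^d$ (Matoušek, 1999, Chapter 5). Thus $\xi=d/(d+1)$. Alon, Gonen, Hazan and Moran (2021) showed that their convex hull shatters $\Theta_d(\gamma^{-2d/(d+1)})$ points with margin $\gamma$. For fixed $B$ the minimax rate over $\mathcal P_B$ is therefore exactly $m^{-(d+1)/(4d+2)}$, and Figure 2 attains it.

## 5. An Example

We show how large the difference between (2) and (20) can be. Let $\mathcal H$ be the $\pm1$-valued half-spaces in $\mathbb R^d$, including the constants. Let $d\ge5$ and $k=\lfloor(d-1)/2\rfloor$. Let $X$ be rotation invariant with $\|X\|$ uniform on $[1/2,1]$, and put
$$\mu(x)=(\|x\|-3/4)_+-1/8 .$$
Constants in this section may depend on $d$.

**Proposition 11** *For this distribution, $\mathbf EL(\hat g)-L^*=O(m^{-(d+1)/(4d+2)})$, while the quantity (2) is at least $c\,m^{-3/(4(k-1))}$.*

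**Proof** On the unit ball,
$$x_i^2=\int_0^1\big(I[x_i>\sqrt t]+I[-x_i>\sqrt t]\big)\,dt .$$
So $\|x\|^2$ is a uniform limit of elements of $2d\,\mathcal F$. Also $\mu$ is a nondecreasing 1-Lipschitz function of $\|x\|^2$. Hence $\Delta(2d)=0$, and Corollary 9 gives the first claim.

The average of a half-space over the sphere of radius $\rho$ has the form $1-2G(b/\rho)$, where $G$ is the distribution function with density proportional to $(1-t^2)_+^{(d-3)/2}$. The derivative $G^{(k-1)}$ is Lipschitz, and the average is constant on $[1/2,1]$ if $|b|>1$. Consequently, for $f\in\beta\mathcal F$, the spherical average $\bar f(\rho)$ has a $C\beta$-Lipschitz derivative of order $k-1$ on $[1/2,1]$.

On $[3/4-\delta,3/4+\delta]$, with $\delta\le1/4$, the function $\bar f$ is thus within $C\beta\delta^k$ of a polynomial of degree less than $k$. By scaling, the $L_2$ distance on this interval from $(\rho-3/4)_+$ to such polynomials is $c\delta^{3/2}$. Jensen's inequality gives
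$$\big(\mathbf E(\mu-f)^2\big)^{1/2}\ge c\,\delta^{3/2}-C\beta\delta^{k+1/2}.$$
Taking $\delta$ to be a small multiple of $\beta^{-1/(k-1)}$ makes the right side at least $c\beta^{-3/(2(k-1))}$. This proves the second claim for $\beta\le\sqrt m$. For larger $\beta$ the second term of (2) is at least one. ∎

The proposition compares the two guarantees. It is not a lower bound on the actual error of the least squares classifier.

## 6. Discussion

We have shown that a greedy procedure can learn its loss from the data and still classify at the minimax rate. The proof uses no curvature of the loss. It relies on two facts: for $\xi>1/2$ a bound in $L_1$ is enough to localize the empirical process, and such a bound can be produced by removing the points whose labels are already clear.

Several questions remain. For $V\le2$, Assumption 1 holds with every $\xi>1/2$, and we obtain only $m^{-1/3+o(1)}$. We do not know whether a polynomial-time procedure attains $m^{-(V+2)/(4V+4)}$ with an unknown link in that range. We also do not know whether the exponent $1/3$ of the approximation error in (20) can be raised. We have not considered faster rates under noise conditions.

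Finally, the running time is a polynomial of high degree, and we make no claim about practical performance. Much of the cost comes from the search over thresholds. It would be of interest to replace that search by a direct rule.

## Appendix A

### Proof of Lemma 2

Let $\mathrm{fat}(\mathcal G,t)$ be the largest size of a set that is $t$-shattered by $\mathcal G$. This means that for some level function $l$ and every subset, some $g\in\mathcal G$ satisfies $g\ge l+t$ on the subset and $g\le l$ on the rest of the set.

Theorem 4.4 of Rudelson and Vershynin (2006), with fixed values of its parameters, states the following. There are absolute constants $c,C$ such that a class $\mathcal G$ of functions on $k$ points, bounded by $1$ and with $\mathrm{fat}(\mathcal G,c)\le D$, has a sup-norm $1/4$-net of log-cardinality at most $CD\log^2(8+k/D)$.

Suppose $\mathcal F$ $t$-shatters $j$ points. The Varshamov–Gilbert bound gives $e^{j/8}$ functions that are $t/2$-separated in $L_2$ of the uniform measure on these points. Assumption 1 therefore gives $\mathrm{fat}(\mathcal F,t)\le Ct^{-2\xi}$.

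Fix $\delta\le1$ and put $D=\delta^{-2\xi}$. On any $k$ points, apply the quoted theorem, after centering and rescaling, to the part of $\mathcal F$ in a sup-norm ball of radius $4^j\delta$. This covers it by balls of radius $4^{j-1}\delta$. Iterating over $j$, the sup-norm entropy of $\mathcal F$ at radius $\delta$ is at most
$$C\sum_{j\ge1}4^{-2\xi j}D\log^2\big(8+4^{2\xi j}k/D\big)\le CD\log^2(8+k/D). \tag{21}$$

Now let $w\in(0,1]$. Suppose that $f_1,\dots,f_N\in\mathcal F$, with $N\ge2$, satisfy $Q(|f_i-f_j|>2\delta)\ge w$ for all $i\ne j$. Draw $k=\lceil2\log N/w\rceil$ points from $Q$. With positive probability, every pair differs by more than $2\delta$ at one of these points. By (21), the number $y=(\log N)/D$ satisfies $y\le C\log^2(8+4y/w)$. Hence $\log N\le CD\log^2(2/w)$.

A maximal family of this kind induces a partition of $\mathcal F$ into at most $\exp(CD\log^2(2/w))$ cells. Within a cell, $Q(|f-g|>4\delta)\le2w$.

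Form these partitions with $(2^j\delta,\,2^{-j(\nu+1)})$ in place of $(\delta,w)$, for all $j\ge0$ with $2^j\delta\le1$. Their common refinement has log-cardinality at most
$$CD\sum_j4^{-\xi j}\big(1+j(\nu+1)\big)^2\le C_\nu D .$$
Within one of its cells,
$$\int|f-g|^\nu dQ\le(4\delta)^\nu+2\sum_{j\ge0}(2^{j+3}\delta)^\nu\,2^{-j(\nu+1)}\le(C\delta)^\nu .$$
Rescaling $\delta$ proves the lemma for diameters below $2$. Larger diameters need only one cell. ∎

### Proof of Lemma 4

Let $Q$ be the empirical measure of $S$. For $a>0$ let
$$\mathcal G_a=\{I_Rf:\ f\in\beta\mathcal F,\ \hat{\mathbf E}[I_R|f|]\le a\}.$$
All norms below are taken with respect to $Q$.

Since $\xi>1/2$, we can fix $\nu>2$ such that $\vartheta=\nu/(2\nu-2)<\xi$. Hölder's inequality gives $\|g\|_2\le\|g\|_1^{1-\vartheta}\|g\|_\nu^{\vartheta}$. A subset of $\mathcal G_a$ of $L_\nu$-diameter $\delta$ thus has $L_2$-diameter at most $(2a)^{1-\vartheta}\delta^\vartheta$. Use Assumption 1 for $t\le a$, and Lemma 2 with $\delta=a(t/2a)^{1/\vartheta}$ for $t>a$. With centers in $\mathcal G_a$, we obtain
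$$\log\mathcal N(t,\mathcal G_a,L_2(Q))\le\begin{cases}C(\beta/t)^{2\xi},&t\le a,\\ C(\beta/a)^{2\xi}(a/t)^{2\xi/\vartheta},&t>a.\end{cases}$$
Because $\xi<1<\xi/\vartheta$, the entropy integral of $\mathcal G_a$ is at most $C\beta^\xi a^{1-\xi}$. The same bound holds for $\{|g|:g\in\mathcal G_a\}$.

Next consider the class $\mathcal W$ of functions $(x,y)\mapsto y-v(g(x))$, with $v\in\mathcal U$ and $g\in\beta\mathcal F$. They are bounded by $2$. For $t\le2$, the links restricted to $[-\beta,\beta]$ have sup-norm entropy at most $C\beta/t$. So $\mathcal W$ has $L_2$ entropy at most $C(\beta/t)^{2\xi}$ under every finitely supported measure, and entropy zero for $t\ge2$.

Take a $t$-net of $\mathcal G_a$. Each of its elements $g_0$ satisfies $\|g_0\|_2^2\le\beta a$. When $\|g_0\|_2>0$, cover $\mathcal W$ at radius $t/\sqrt{\beta a}$ under the probability measure proportional to $g_0^2\,dQ$. The products of the centers form a $3t$-net of the product class $\mathcal W\mathcal G_a$. The entropy integral of that class is therefore at most $C\beta^\xi(a^{1-\xi}+\sqrt{\beta a})$.

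Let $Z_a$ be the supremum of the two deviations in the lemma over all $v$, all $g$, and all $f$ with $\|f\|_R\le a$. For each such $f$ we have $I_Rf\in\mathcal G_{a+Z_a}$. By (3),
$$\mathbf EZ_a\le\mathbf E\,\varphi(a+Z_a),\qquad\varphi(a)=\frac{C\beta^\xi}{\sqrt n}\big(a^{1-\xi}+\sqrt{\beta a}\big).$$
The ratio $\varphi(a)/a$ is decreasing, and (8) gives $\varphi(\lambda)/\lambda\le\kappa/16$. For $a\ge\lambda$ it follows that $\mathbf EZ_a\le\kappa(a+\mathbf EZ_a)/16$. Hence $\mathbf EZ_a\le\kappa a/15$.

For $j\ge0$ apply (4) with $a=2^j\lambda$, $b=2\beta$, $\sigma^2=4\beta a$ and $x=2^j(q+1)$. By (8),
$$Z_a\le a\left(\frac{2\kappa}{15}+C\sqrt{\frac{\beta(q+1)}{n\lambda}}+C\frac{\beta(q+1)}{n\lambda}\right)\le\frac{\kappa a}2 .$$
This holds for all $j$ at once, except with probability $\sum_je^{-2^j(q+1)}\le e^{-q}$. Given $f$, take the least $j\ge0$ with $2^j\lambda\ge\|f\|_R$. Then $a/2\le\|f\|_R+\lambda$, which proves the lemma. ∎
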